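# Exact Likelihood Distillation for Imperfect Flow Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-step flow map can serve as a Boltzmann generator if each sample comes with a cheap estimate of its log-density. Conditional Divergence Matching (CDM), the objective behind SCALLOP, trains such an estimate without differentiating the velocity field. Its correctness, however, requires a perfect velocity field and infinitesimal steps. In this work, we remove both requirements. We introduce *Conditional Volume Matching* (CVM), a convex, derivative-free loss that calls the map once per example. Its minimizer gives exactly unbiased importance weights for the jumps the sampler actually takes, whatever their length or accuracy, and even when they are not injective. CDM is its short-step limit at a perfect teacher. We also determine the cost of exactness: in dimension $d$, for Jacobians within a small distance $a$ of the identity, the best worst-case variance of an exact one-call objective is $\exp(\Theta(da^2))-1$, and CVM attains this order. For long jumps, we analyze an on-policy regression whose likelihood error is linear in the velocity error, with no smoothness, density-ratio or dimension factors. Both results yield finite-sample guarantees for self-normalized importance sampling.

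## 1 Introduction

Importance sampling can correct a generative model only if the reported likelihood describes the sampler that produced the point. This matters especially for Boltzmann generators (Noé et al., 2019), which are trained on biased data and rely on reweighting. Flow maps (Boffi et al., 2025) make sampling cheap, but their likelihoods are hard to obtain.

**Current Approaches and Limitations.** One approach computes the Jacobian determinant of each jump. Normalizing Flow Maps (Ruscio et al., 2026) make it tractable by restricting the architecture. FALCON (Rehman et al., 2026) allows a free architecture, but forms the full Jacobian for every sample and relies on the learned map being invertible.

A second approach trains a network head to predict the change in log-density. F2D2 (Ai et al., 2026) regresses the head on Hutchinson estimates of a teacher's divergence. StAD (Jagwani et al., 2026) uses Stein's identity to move the derivative from the teacher to the head. SCALLOP (OuYang et al., 2026) needs neither derivative, but its CDM objective is guaranteed to be correct only for the exact marginal velocity. All three learn the divergence of a continuous-time flow. A distilled jump only approximates that flow, so even a perfectly trained head can assign the wrong weights.

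**Contributions.** We strengthen the equivalence theorem and the error bounds of OuYang et al. (2026).

- We give a derivative-free objective that is exact for imperfect, finite and non-injective jumps (Theorem 1). It recovers CDM as a limit (Proposition 1).
- We show that all exact one-call objectives share one algebraic form, and that the variance exponent of ours is optimal up to a constant (Theorem 2).
- For long jumps, we bound the likelihood error of an on-policy regression linearly in the velocity error (Theorem 3). The bound for CDM involves the square root of the velocity error and further regularity constants.
- We bound the error of the complete few-step estimator, including self-normalization with finitely many samples (Theorem 4 and Corollary 1). The guarantees for SCALLOP explicitly leave out both few-step and finite-sample errors.

## 2 Background

The goal is to estimate $\mathbb E_\pi O$ for an observable $O$ and a density $\pi\propto e^{-U}$ on $\mathbb R^d$.

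**Flow Maps as Boltzmann Generators.** Let $x_0\sim p_0=\mathcal N(0,I)$ and $x_1\sim p_1$ be independent. Write $x_t=(1-t)x_0+tx_1$, with density $p_t$, and $\tilde v=x_1-x_0$. The marginal velocity is $v_t^*(x)=\mathbb E[\tilde v\mid x_t=x]$, and a teacher $v_t$ approximates it. A flow map replaces the integration of $v$ from time $t$ to time $t+h$ by a learned jump $T(x)=x+hu(x)$. A $K$-step sampler draws $X_0\sim p_0$ and sets $X_k=T_k(X_{k-1})$.

We call a random variable $\ell^*$ a *proper log-likelihood* for a sample $X$ if
$$
\mathbb E\big[F(X)e^{-\ell^*}\big]=\int F(y)\,dy\qquad\text{for all Borel }F\ge0. \tag{1}
$$
The weight $w=\pi(X)e^{-\ell^*}$ is then unbiased: $\mathbb E[wO(X)]=\mathbb E_\pi O$. If $X$ has a positive density $q$, then $\log q(X)$ is one example.

**Conditional Divergence Matching.** CDM regresses a head $D(x_t)$ on
$$
Y_t=\frac{d-x_0\cdot(v_t(x_t)-\tilde v)}{1-t}. \tag{2}
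$$
OuYang et al. (2026) prove that, when $v=v^*$, this loss equals $\mathbb E|D+\nabla\cdot v_t|^2$ up to a constant.

When $v\ne v^*$, they show that the ideal head integrates to $\log p_t$, which need not be the teacher's log-density. They bound the resulting bias by
$$
\|O\|_\infty\int_0^1\sqrt{e_t}\,\big(\sqrt{S_t}+\sqrt{B_tG_t}\big)\,dt. \tag{3}
$$
Here $e_t$ and $B_t$ are the $L^2(p_t)$ and supremum norms of $v_t-v_t^*$. The factor $S_t$ involves second derivatives of this difference, and $G_t$ bounds a moment of the score. Assuming bounded density ratios and root-sample learning rates, they obtain a population error $O(n_D^{-1/2}+n_v^{-1/4})$, where $n_D$ and $n_v$ are the training sample sizes of the head and the teacher.

## 3 Exact Likelihood Distillation in Flow Maps

Throughout, $\psi(\lambda)=e^{-\lambda}+\lambda-1$. This function is convex, vanishes only at zero, and behaves like $\lambda^2/2$ near zero. Proofs are in Appendix A.

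### 3.1 What Should the Likelihood Head Predict?

We attach a volume to the point where a jump lands.

**Definition 1 (Log-Volume).** A Borel map $T:\mathbb R^d\to\mathbb R^d$ is *admissible* if there is a Borel function $L_T:\mathbb R^d\to\mathbb R$, its *log-volume*, such that
$$
\int F(T(x))\,dx=\int F(y)\,e^{L_T(y)}\,dy\qquad\text{for all Borel }F\ge0. \tag{4}
$$

For a diffeomorphism, $L_T(T(x))=-\log|\det\nabla T(x)|$. Injectivity is not required.

**Lemma 1.** Suppose that $T$ is locally Lipschitz and surjective, that preimages of bounded sets are bounded, and that $\det\nabla T\ne0$ almost everywhere. Then $T$ is admissible, and for almost every $y$,
$$
e^{L_T(y)}=\sum_{x:\,T(x)=y}\frac1{|\det\nabla T(x)|}.
$$
In particular, if $u$ is bounded and locally Lipschitz, then $x+hu(x)$ is admissible for all but countably many $h$.

### 3.2 Exact Distillation via Conditional Volume Matching

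The formula in Lemma 1 involves a determinant and a sum over preimages. This raises a question:

*Can the log-volume be learned from forward evaluations of the jump alone?*

It can, by comparing the jump with a reference move whose conditional densities are known. Take random centers $(m,m')$, widths $\gamma,\gamma'>0$, and an independent $z\sim\mathcal N(0,I)$. Put
$$
x=m+\gamma z,\qquad x'=m'+\gamma'z,\qquad r=\frac{T(x)-x'}{\gamma'},
$$
and let $\nu$ be the density of $x'$. The conditional density ratio is explicit:
$$
\omega=\frac{\mathcal N(T(x);m',\gamma'^2I)}{\mathcal N(x;m,\gamma^2I)}
=\Big(\frac{\gamma}{\gamma'}\Big)^{d}\exp\Big(-z\cdot r-\tfrac12\|r\|^2\Big). \tag{5}
$$
Two references are natural.

- The *interpolant reference* takes $z=x_0$, $x=x_t$ and $x'=x_{t+h}$, where $t+h<1$. It uses one call to $T$.
- The *local reference* takes any law for $m$, with $m'=T(m)$ and $\gamma'=\gamma$. It uses a second call and has no singularity at time $1$.

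For a head $L:\mathbb R^d\to\mathbb R$, define the Volume Matching loss and its conditional version:
$$
\mathcal L_{\rm VM}(L)=\mathbb E_\nu\,\psi(L-L_T),\qquad
\mathcal L_{\rm CVM}(L)=\mathbb E\big[\omega\,e^{-L(T(x))}+L(x')\big]. \tag{6}
$$
The second loss is convex in $L$. It uses no inverse, no simulation, and no spatial derivative of $T$ or $L$.

**Theorem 1 (Conditional Volume Matching).**

(a) For every admissible $T$ and every reference, if $L,L_T\in L^1(\nu)$, then
$$
\mathcal L_{\rm CVM}(L)=\mathcal L_{\rm VM}(L)+1+\mathbb E_\nu L_T. \tag{7}
$$
The two losses therefore have the same gradients in the parameters of the head. Their minimizer is $L_T$, unique up to null sets.

(b) If $T_1,\dots,T_K$ are admissible, then
$$
\ell^*=\log p_0(X_0)+\sum_{k=1}^K L_{T_k}(X_k) \tag{8}
$$
is a proper log-likelihood for $X_K$. If every $T_k$ is injective, it is the log-density of $X_K$.

**Remark 1.** The theorem assumes no relation between the jumps and the data. Teacher error, discretization error and distillation error can increase the variance of the weights, but none of them introduces bias.

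The next statement identifies the term that CDM lacks.

**Proposition 1 (Short-Step Limit).** Use the interpolant reference with $T(x)=x+hv_t(x)$ and $L=hD$, where $D\in C^1$. For every $(x_0,x_1)$ and $t<1$, as $h\to0$,
$$
\frac{2}{h^2}\Big[\omega e^{-L(T(x_t))}+L(x_{t+h})-\omega\Big]\;\longrightarrow\;
(D-Y_t)^2-Y_t^2-2(v_t-\tilde v)\cdot\nabla D, \tag{9}
$$
with $D$, $\nabla D$ and $v_t$ evaluated at $x_t$.

The first term is the CDM loss, and the second does not depend on $D$. The third has conditional mean zero when $v=v^*$. For other teachers it is a Stein correction of the kind used by Jagwani et al. (2026).

**Remark 2 (Vectorized Targets).** Let $v\in C^1$ with $h\operatorname{Lip}(v)<1$, and let $T^i(x)=x+hv_i(x)\mathbf e_i$ move only coordinate $i$. Since $\det\nabla T^i=1+h\partial_iv_i$, the CVM minimizer satisfies
$$
\partial_iv_i(x)=\big(e^{-L_{T^i}(T^i(x))}-1\big)/h .
$$
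Thus the Jacobian diagonal, which is the target of vectorized CDM, is also recovered for imperfect teachers, with no finite-difference bias. The $d$ maps share one evaluation of $v$, although their heads are read at different points.

### 3.3 How Long Can a Jump Be?

Theorem 1 holds at every step length, but the noise in the loss depends on that length. At the optimum, the stochastic gradient in a parameter $\theta$ is
$$
\partial_\theta L(x')-\Lambda\,\partial_\theta L(T(x)),\qquad \Lambda=\omega\,e^{-L_T(T(x))}.
$$
The variable $\Lambda$ has mean one given the centers, and its variance is the main quantity to control.

To state a lower bound, consider any objective that draws $x$ from a density $\mu$ and calls $T$ once, at $x$. Let $\phi(x,T(x))$ be its negative gradient in the additive bias of the head, evaluated at the head $L\equiv0$. We average over any other randomness, which can only lower the variance.

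**Definition 2 (Exact One-Call Rule).** A pair $(\mu,\phi)$, chosen before $T$, is an *exact one-call rule* if $\mu(x)\phi(x,y)$ is $C^2$ and the following expectations exist and satisfy:

1. $\mathbb E\,\phi(x,T(x))=0$ for every smooth volume-preserving diffeomorphism $T$ that is affine outside a compact set.
2. $\mathbb E\,\phi(x,\kappa x)$ is finite for every $\kappa>0$, and equals $1$ at $\kappa=2^{-1/d}$.

The first condition says that a correct head is stationary. The second says that the rule detects a halving of volume, and it fixes the scale of $\phi$. For any reference that does not depend on $T$, CVM is such a rule, with $\mu(x)\phi(x,y)=\nu(y)-\mu(x)$.

**Theorem 2 (Optimal Variance Exponent).**

(a) Fix the centers. Suppose that $z\mapsto r$ is $C^1$ and $a$-Lipschitz with $a\le1/8$, and let $b^2=\mathbb E_z\|r\|^2$. Then
$$
\operatorname{Var}_z\Lambda\le\exp(14da^2+4b^2)-1. \tag{10}
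$$

(b) For $d\ge2$, every exact one-call rule has the form
$$
\phi(x,y)=\frac{\alpha(x)+\beta(y)}{\mu(x)}
$$
wherever $\mu(x)>0$, and satisfies $\mathbb E\,\phi(x,\kappa x)=\kappa^{-d}-1$.

(c) Let $d$ be even. For every exact one-call rule and every $a>0$, there is a symmetric matrix $A$ with determinant one and eigenvalues $e^{\pm a}$ such that
$$
\operatorname{Var}\phi(x,Ax)\ge(\cosh 2a)^{d/2}-1. \tag{11}
$$

**Remark 3.** Let $a\le1/10$, and consider the volume-preserving $C^1$ maps with $T(0)=0$ and $\|\nabla T-I\|_{\rm op}\le e^a-1$. With $m=m'=0$ and $\gamma=\gamma'$, part (a) bounds the variance of CVM by $e^{20da^2}-1$ on this class. Part (c) shows that every exact one-call rule has worst-case variance at least $e^{0.99da^2}-1$. The threshold for bounded variance is therefore $a\asymp d^{-1/2}$.

**Remark 4.** For $T(x)=x+hu(x)$, the local reference allows $a=h\operatorname{Lip}(u)$ and has $b^2\le da^2$. The interpolant reference allows
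$$
a=\frac{h\,(1+(1-t)\operatorname{Lip}(u))}{1-t-h},\qquad
b^2=\frac{h^2\,\mathbb E[\|u(x_t)-\tilde v\|^2\mid x_1]}{(1-t-h)^2}.
$$

### 3.4 Long Jumps via On-Policy Regression

The lower bound concerns rules chosen before the sampler is known. One can avoid it by first fitting an auxiliary velocity to the sampler's own outputs.

In this subsection, $x_1$ is drawn from the sampler's density $q$, and $v^q_t(x)=\mathbb E[\tilde v\mid x_t=x]$. We assume that $q$ has a finite second moment and that $\mathrm{KL}(q\|p_0)<\infty$. Any sampler with a finite second moment meets these conditions, with $q>0$, once arbitrarily small Gaussian noise is added to its output. This noise is part of the proposal and causes no bias after reweighting.

Define
$$
c_t=t^2+(1-t)^2,\qquad g_t(x)=\frac{2t-1}{c_t}\,x,\qquad
\zeta_t=\tilde v-g_t(x_t)=\frac{(1-t)x_1-tx_0}{c_t}.
$$
The field $g_t$ is the marginal velocity for standard Gaussian data. Write the auxiliary velocity as $v_t=g_t+(1-t)f_t$. With $t$ uniform on $[0,1]$, set
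$$
W=\log p_0(x_1)+t\,\big(2f_t(x_t)\cdot\zeta_t-(1-t)\|f_t(x_t)\|^2\big),\qquad
\ell_v(y)=\mathbb E[W\mid x_1=y]. \tag{12}
$$
We train $f$ by maximizing $\mathbb EW$, and then fit a head $\hat\ell(x_1)$ to $W$ by least squares. Each target costs one forward call to $f$.

The function $\ell_v$ is the known diffusion evidence lower bound (Song et al., 2021; Kingma et al., 2021; Kong et al., 2023). The following theorem controls its error from both sides.

**Theorem 3 (Likelihood Error Is Linear in Velocity Error).** Let $q$ be as above, and let $f$ be measurable with $\int_0^1\mathbb E\|f_t(x_t)\|^2dt<\infty$. Put
$$
\varepsilon_v^2=\int_0^1\frac{t}{1-t}\,\mathbb E\|v_t(x_t)-v_t^q(x_t)\|^2\,dt .
$$
Then $\mathbb EW=\mathbb E_q\log q-\varepsilon_v^2$, and
$$
\mathbb E_q\,\psi(\log q-\ell_v)\le\varepsilon_v^2. \tag{13}
$$
Equality holds when $f=0$ and $q>0$.

**Remark 5.** We have $|W-\log p_0(x_1)|\le\|\zeta_t\|^2+\frac54\|f_t(x_t)\|^2$. If the coordinates of $\zeta_t$ and $f_t(x_t)$ have bounded fourth moments, the regression noise has variance $O(d^2)$, whatever the length of the jumps.

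**Remark 6.** The bound (3) uses an unweighted velocity error. For comparison, suppose that $\mathbb E\|v_t-v_t^q\|^2\le\bar e^{\,2}$ for all $t$, and that $\mathcal I=\mathbb E_q\|\nabla\log(q/p_0)\|^2<\infty$. Setting $f_t=0$ for $1-t<\bar e/\sqrt{\bar e^{\,2}+\mathcal I}$ gives
$$
\varepsilon_v^2\le\bar e^{\,2}\Big(2+\tfrac12\log\big(1+\mathcal I/\bar e^{\,2}\big)\Big). \tag{14}
$$

### 3.5 From Likelihood Error to Observables

A head that is accurate on average can still produce a few very large weights. We therefore discard the largest weights before normalizing.

Let $\ell^*$ be a proper log-likelihood for $X$, and let $\hat\ell$ be an estimate of it. Define
$$
\chi=\mathbb E\big[(\pi(X)e^{-\ell^*})^2\big],\qquad
\eta^2=\mathbb E\min\{(\hat\ell-\ell^*)^2,1\}.
$$
Thus $1/\chi$ is the population effective sample size, as a fraction, under exact weights. Draw $N$ independent copies and compute $\hat w_i=e^{-U(X^{(i)})-\hat\ell_i}$. Discard the $n$ largest weights, and let $\hat O$ be the self-normalized weighted average of $O$ over the remaining samples. Set $\hat O=0$ if no weight remains.

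**Theorem 4 (Finite-Sample Self-Normalization).** Let $|O|\le1$ and $\chi<\infty$. For every positive integer $n\ge4N\eta^2$, with probability at least $1-5e^{-n/6}$,
$$
|\hat O-\mathbb E_\pi O|\le36\sqrt{\chi n/N}.
$$

**Corollary 1 (Error of the Few-Step Generator).** Let $\bar\eta\ge\eta$, $\delta\in(0,1)$ and $n=\lceil4N\bar\eta^2+6\log(5/\delta)\rceil$. With probability at least $1-\delta$,
$$
|\hat O-\mathbb E_\pi O|\le100\sqrt\chi\,\bigg(\bar\eta+\sqrt{\frac{\log(5/\delta)}{N}}\bigg). \tag{15}
$$
The following choices of $\bar\eta$ are valid.

(a) *CVM.* Use heads $L_k$ in (8), with excess risks $\varepsilon_k^2=\mathcal L_{\rm VM}(L_k)$ and reference densities $\nu_k$. Let $q_k$ be the density of $X_k$. For any $M>0$, one may take
$$
\bar\eta=\sqrt{3M}\sum_{k=1}^K\varepsilon_k+
\mathbb P\Big(\max_k\frac{q_k(X_k)}{\nu_k(X_k)}>M\Big)^{1/2}.
$$

(b) *On-policy regression.* In the setting of Theorem 3, with $q>0$ and excess regression risk $\varepsilon_D^2=\mathbb E_q(\hat\ell-\ell_v)^2$, one may take
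$$
\bar\eta=\sqrt3\,\varepsilon_v+\varepsilon_D .
$$

**Comparison with SCALLOP.** In (a), the probability term vanishes under a bounded density ratio, and it always tends to zero as $M\to\infty$. For a fixed imperfect sampler with $\chi<\infty$, the error thus tends to zero as the excess risks vanish and $N$ grows. With bounded ratios and root-sample learning rates, the bound is $O(n_D^{-1/2}+N^{-1/2})$. The term $n_v^{-1/4}$ is absent.

In (b), no density-ratio bound is needed. With root-sample rates and (14), the velocity term is $O(n_v^{-1/2}\sqrt{\log n_v})$. Here $n_v$ counts generated samples, so it is not limited by the size of the dataset.

## 4 Worked Examples

**An Imperfect Teacher.** Let the data and the target both be $\mathcal N(0,I)$, and let $v_t=g_t+\lambda\sqrt{c_t}\,\mathbf e_1$. The trajectories are $\sqrt{c_t}\,(x_0+t\lambda\mathbf e_1)$, so the sampler is $T(x)=x+\lambda\mathbf e_1$. The ideal CDM head returns $\log p_0(T(x_0))$. All weights are then equal, and the effective sample size looks perfect although the samples follow $\mathcal N(\lambda\mathbf e_1,I)$. CVM learns $L_T=0$ and returns the correct value $\log p_0(x_0)$.

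**A Folded Jump.** In one dimension, let $T(x)=x-2\max\{-1,\min\{x,1\}\}$. Then $|T'|=1$ almost everywhere, and each $y\in(-1,1)$ has three preimages. Weights computed from the exact Jacobian count this interval three times. CVM learns $L_T=(\log3)\mathbf 1_{(-1,1)}$ and gives unbiased weights.

**The Order $\sqrt\chi\,\eta$ Is Necessary.** Let $O=\mathbf 1_E$, where $\mathbb P(X\in E)=p\le1/2$. Suppose that the computed weights are $1/(2p)$ on $E$ and $1/(2(1-p))$ elsewhere. If they are exact, then $\pi(E)=1/2$. If they are overstated on $E$ by a factor $e^\lambda$, with $0<\lambda\le1$, then $\pi(E)=1/(1+e^\lambda)\le1/2-\lambda/5$.

Both cases have $\chi\le1/p$ and $\eta\le\lambda\sqrt p$, and they give the same joint law of weights and observable values. In one of the two cases, any estimator based on these values errs by at least $\lambda/10$ with probability at least $1/2$.

## 5 Discussion

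CVM extends conditional likelihood distillation from the exact velocity field to every admissible jump, and its variance exponent is optimal among exact one-call rules. For long jumps, on-policy regression has polynomial noise and an error linear in that of an auxiliary velocity. Both lead to guarantees for the finite-sample estimator built from the actual few-step sampler.

**Limitations.** The results are theoretical, and we report no experiments. Beyond the threshold $a\asymp d^{-1/2}$, CVM remains exact but can have exponential variance. On-policy regression avoids this, but is in general exact only when its auxiliary velocity is. Like OuYang et al. (2026), we state bounds in terms of population risks and do not derive learning rates for neural networks. Corollary 1 concerns bounded observables, requires $\chi<\infty$, and uses an upper bound on $\eta$ to set the trimming level.

## References

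- R. Aggarwal, J. Chen, N. M. Boffi, D. R. Koes. BoltzNCE: Learning likelihoods for Boltzmann generation with stochastic interpolants and noise contrastive estimation. arXiv:2507.00846, 2025.
- X. Ai et al. Joint distillation for fast likelihood evaluation and sampling in flow-based models. *ICLR*, 2026.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. R. Barron. Entropy and the central limit theorem. *Annals of Probability*, 14, 1986.
- N. M. Boffi, M. S. Albergo, E. Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825, 2025.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
- P. Del Moral, A. Doucet, A. Jasra. Sequential Monte Carlo samplers. *JRSS B*, 68, 2006.
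- L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17, 2008.
- G. Jagwani, S. Thorp, S. Deger, H. Peiris. StAD: Stein amortized divergence for fast likelihoods with diffusion and flow. arXiv:2605.16486, 2026.
- C. Jarzynski. Targeted free energy perturbation. *Physical Review E*, 65, 2002.
- D. P. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. *NeurIPS*, 2021.
- X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. *ICLR*, 2023.
- G. Lugosi, S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 49, 2021.
- X. Nguyen, M. J. Wainwright, M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56, 2010.
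- D. Nielsen, P. Jaini, E. Hoogeboom, O. Winther, M. Welling. SurVAE flows: Surjections to bridge the gap between VAEs and flows. *NeurIPS*, 2020.
- F. Noé, S. Olsson, J. Köhler, H. Wu. Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning. *Science*, 365, 2019.
- R. OuYang et al. Few-step Boltzmann generators via scalable likelihood flow maps. arXiv:2606.29110, 2026.
- X. Peng, A. Gao. Flow Perturbation++: Multi-step unbiased Jacobian estimation for high-dimensional Boltzmann sampling. arXiv:2601.21177, 2026.
- D. Rehman, T. Akhound-Sadegh, A. Gazizov, Y. Bengio, A. Tong. FALCON: Few-step accurate likelihoods for continuous flows. *ICLR*, 2026.
- F. M. Ruscio et al. Normalizing flow maps. arXiv:2610.22711, 2026.
- J. Sohl-Dickstein. Two equalities expressing the determinant of a matrix in terms of expectations over matrix-vector products. arXiv:2005.06553, 2020.
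- Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.
- A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.
- K. Wimmer, Y. Wu, P. Zhang. Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112, 2014.

# Appendix

**Notation and Terminology.** All learned functions are held fixed. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_i$ for the coordinate vectors. The ratio $\psi(\lambda)/\lambda^2=\int_0^1(1-\tau)e^{-\tau\lambda}d\tau$ decreases in $\lambda$ and equals $1/e$ at $\lambda=1$. Since $\psi$ is monotone on each side of zero,
$$
\min\{\lambda^2,1\}\le3\psi(\lambda). \tag{16}
$$

## A Conditional Estimators for Finite Jumps: Proofs

### A.1 Exactness

*Proof of Lemma 1.* The area formula (Evans and Gariepy, 1992) states that, for locally Lipschitz $T$ and Borel $G\ge0$,
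$$
\int G\,|\det\nabla T|\,dx=\int\sum_{x:\,T(x)=y}G(x)\,dy.
$$
Let $R$ be a Borel set of full measure on which $T$ has a nonsingular derivative, and take $G=\mathbf 1_R\,(F\circ T)/|\det\nabla T|$. Locally Lipschitz maps preserve null sets, so for almost every $y$ all preimages lie in $R$. This gives (4) with the stated sum in place of $e^{L_T}$. The sum is positive almost everywhere by surjectivity. Taking $F$ to be the indicator of a ball shows that it is locally integrable, hence finite almost everywhere.

Now let $T(x)=x+hu(x)$ with $u$ bounded. Preimages of bounded sets are bounded. Brouwer's theorem, applied to $x\mapsto y-hu(x)$ on a large ball, gives surjectivity. Each $x$ belongs to at most $d$ of the sets $\{\det(I+h\nabla u)=0\}$ indexed by $h$. Hence only countably many of these sets have positive measure. ∎

*Proof of Theorem 1.* Condition on the centers. The denominator in (5) cancels the conditional density of $x$. By (4), for $F\ge0$,
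$$
\begin{aligned}
\mathbb E[\omega F(T(x))\mid m,m']
&=\int\mathcal N(T(x);m',\gamma'^2I)\,F(T(x))\,dx\\
&=\int\mathcal N(y;m',\gamma'^2I)\,F(y)e^{L_T(y)}\,dy .
\end{aligned}
$$
Take $F=e^{-L}$ and average over the centers. This gives
$$
\mathcal L_{\rm CVM}(L)=\mathbb E_\nu\big[e^{-(L-L_T)}+L\big],
$$
which is (7). Uniqueness follows because $\nu>0$ and $\psi$ vanishes only at zero.

For (b), let $\ell_k^*$ be the expression (8) stopped at step $k$. Property (1) is immediate for $k=0$. If it holds at step $k-1$, then
$$
\mathbb E\big[F(X_k)e^{-\ell_k^*}\big]
=\int\big(Fe^{-L_{T_k}}\big)(T_k(x))\,dx=\int F(y)\,dy ,
$$
where the second equality is (4).

If $T$ is admissible and injective, its range has full measure and its inverse on that range is Borel. By (4), $T$ then sends a density $\rho$ to $\rho(T^{-1}y)e^{L_T(y)}$. Iterating gives the last claim. ∎

*Proof of Proposition 1.* Here $\gamma=1-t$, $\gamma'=1-t-h$ and $T(x_t)-x_{t+h}=h(v_t-\tilde v)$. Substituting in (5) gives $\omega=1+hY_t+O(h^2)$. Therefore
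$$
\omega\big(e^{-hD(T(x_t))}-1\big)=-hD(T(x_t))+h^2\big(\tfrac12D^2-Y_tD\big)+o(h^2).
$$
Moreover,
$$
hD(x_{t+h})-hD(T(x_t))=-h^2(v_t-\tilde v)\cdot\nabla D+o(h^2).
$$
Add $hD(x_{t+h})$ to the first expansion, apply the second, and multiply by $2/h^2$. ∎

### A.2 Upper Bound on the Variance

*Proof of Theorem 2(a).* For $0\le\lambda\le4$, the map $z\mapsto z+\lambda r(z)$ is an orientation-preserving diffeomorphism, since $\lambda a\le1/2$. By a change of variables,
$$
\Lambda_\lambda=\det(I+\lambda\nabla r)\exp\big(-\lambda z\cdot r-\tfrac12\lambda^2\|r\|^2\big)
$$
has mean one. Since $T(m+\gamma z)=m'+\gamma'(z+r)$, we have $\Lambda=\Lambda_1$.

If $\|B\|_{\rm op}\le1/2$, the power series of the logarithm gives
$$
|\log\det(I+B)-\operatorname{tr}B|\le d\sum_{j\ge2}\frac{\|B\|_{\rm op}^j}{j}\le d\|B\|_{\rm op}^2 .
$$
The terms linear in $r$ cancel in $4\log\Lambda_1-\log\Lambda_4$, leaving
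$$
4\log\Lambda_1-\log\Lambda_4\le20da^2+6\|r\|^2 .
$$
By Cauchy–Schwarz and $\mathbb E\Lambda_4=1$,
$$
\mathbb E\Lambda_1^2=\mathbb E\big[\Lambda_4^{1/2}(\Lambda_1^4/\Lambda_4)^{1/2}\big]
\le e^{10da^2}\big(\mathbb Ee^{6\|r\|^2}\big)^{1/2}.
$$

Let $\bar r=\mathbb E\|r\|\le b$. Gaussian concentration for the $a$-Lipschitz function $\|r\|$ states that $\mathbb Ee^{s\|r\|}\le e^{s\bar r+s^2a^2/2}$ for all real $s$ (Boucheron et al., 2013). With an independent scalar standard Gaussian $\xi$,
$$
\mathbb Ee^{6\|r\|^2}=\mathbb Ee^{\sqrt{12}\,\xi\|r\|}
\le\mathbb Ee^{\sqrt{12}\,\xi\bar r+6a^2\xi^2}
=\frac{\exp\big(6\bar r^2/(1-12a^2)\big)}{\sqrt{1-12a^2}}
\le e^{8a^2+8b^2}.
$$
The last step uses $12a^2\le3/16$. Hence $\mathbb E\Lambda^2\le e^{10da^2+4a^2+4b^2}$, which proves (10). ∎

### A.3 Lower Bound on the Variance

**Outline of the proof.** Volume-preserving perturbations force the rule to separate in its two arguments. Separation determines its response to dilations. After averaging over rotations, the rule cannot have lower variance than the spherical determinant estimator.

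*Proof of Theorem 2(b).* Let $C(x,y)=\mu(x)\phi(x,y)$. Fix points $x^\circ,y^\circ$ and a matrix $B$ with $\det B=1$. Define an affine map $T$ by
$$
T^{-1}y=x^\circ+B(y-y^\circ).
$$
For $F\in C_c^\infty$, let $\Phi_\tau$ be the flow of the divergence-free field $(\partial_jF)\mathbf e_i-(\partial_iF)\mathbf e_j$. Condition 1 applies to both $T$ and $\Phi_\tau\circ T$, so
$$
\int\big[C(T^{-1}y,\Phi_\tau(y))-C(T^{-1}y,y)\big]dy=0 .
$$
The integrand is supported in a fixed compact set. Differentiating at $\tau=0$ gives
$$
\int(V_i\,\partial_jF-V_j\,\partial_iF)\,dy=0,\qquad V(y)=(\nabla_yC)(T^{-1}y,y).
$$
Since $F$ is arbitrary, $\nabla V$ is symmetric.

At $y^\circ$ we have $\nabla V=\nabla_y^2C+HB$, where $H_{ik}=\partial_{y_i}\partial_{x_k}C(x^\circ,y^\circ)$. Thus $HB$ is symmetric whenever $\det B=1$. These matrices span all $d\times d$ matrices, so $H\mathbf e_j\mathbf e_k^\top$ is symmetric for all $j,k$. This makes $H\mathbf e_j$ a multiple of every $\mathbf e_k$, and $d\ge2$ forces $H=0$. The points were arbitrary, so $C(x,y)=\alpha(x)+\beta(y)$ with $\alpha,\beta$ continuous.

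Let $G(\kappa)=\mathbb E\,\phi(x,\kappa x)$. Since $G(1)=0$,
$$
G(\kappa)=\int[\beta(\kappa x)-\beta(x)]\,dx,
$$
and the integral converges absolutely by condition 2. Adding and subtracting $\beta(\kappa'x)$ gives
$$
G(\kappa\kappa')=\kappa'^{-d}G(\kappa)+G(\kappa').
$$
Exchange $\kappa$ and $\kappa'$ and subtract. This yields $G(\kappa)(\kappa'^{-d}-1)=G(\kappa')(\kappa^{-d}-1)$. Taking $\kappa'=2^{-1/d}$ gives $G(\kappa)=\kappa^{-d}-1$. ∎

*Proof of Theorem 2(c).* Let $\Sigma$ be diagonal, with half its entries equal to $e^a$ and half equal to $e^{-a}$. Let $A=Q\Sigma Q^\top$, where $Q$ is a Haar orthogonal matrix independent of $x$. For each $Q$, the variable $\phi(x,Ax)$ has mean zero. It suffices to bound its second moment averaged over $Q$, and we may assume that this average is finite.

Put $\kappa=\|Ax\|/\|x\|$. It has the law of $\|\Sigma\vartheta\|$, with $\vartheta$ uniform on the unit sphere. For $y\ne0$, write $\kappa_y=\|\Sigma y\|/\|y\|$. For bounded $F$, the substitution $x=Qy$ gives
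$$
\begin{aligned}
\mathbb E[F(\kappa)\phi(x,Ax)]
&=\int F(\kappa_y)\,\mathbb E_Q\big[\alpha(Qy)+\beta(Q\Sigma y)\big]dy\\
&=\int F(\kappa_y)\,\mathbb E_Q\,C(Qy,\kappa_yQy)\,dy\\
&=\mathbb E[F(\kappa)G(\kappa)].
\end{aligned}
$$
The second line holds because $Q\Sigma y$ and $\kappa_yQy$ have the same law. The third follows in polar coordinates, since $\kappa_y$ depends only on the direction of $y$.

Hence $\mathbb E[\phi(x,Ax)\mid\kappa]=\kappa^{-d}-1$. In particular $\mathbb E\kappa^{-d}=1$, and Jensen's inequality gives
$$
\mathbb E\,\phi(x,Ax)^2\ge\mathbb E\kappa^{-2d}-1 .
$$
To evaluate this moment, integrate $\kappa_y^{-d}$ over $\{\|\Sigma y\|\le1\}$ and divide by the volume of the unit ball. Polar coordinates give $\mathbb E\kappa^{-2d}$. The substitution $y'=\Sigma y$ gives $\mathbb E\|\Sigma^{-1}\vartheta\|^d$. Therefore, by Jensen's inequality again,
$$
\mathbb E\kappa^{-2d}=\mathbb E\|\Sigma^{-1}\vartheta\|^d
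\ge\big(\mathbb E\|\Sigma^{-1}\vartheta\|^2\big)^{d/2}=(\cosh2a)^{d/2}.\qquad∎
$$

### A.4 Error of the On-Policy Likelihood

We use two classical facts (Barron, 1986; Bakry et al., 2014, Chapter 5). Let $x_1\sim\rho$ have a finite second moment. Let $\mathcal I_\tau$ be the Fisher information, relative to $p_0$, of the law of $e^{-\tau}x_1+\sqrt{1-e^{-2\tau}}\,x_0$. Then
$$
\mathrm{KL}(\rho\|p_0)=\int_0^\infty\mathcal I_\tau\,d\tau,\qquad
\mathcal I_\tau\le e^{-2\tau}\mathcal I_0. \tag{17}
$$

*Proof of Theorem 3.* Let $\rho$ be any probability density bounded by a constant multiple of $q$. It has a finite second moment and finite relative entropy, and $W$ is integrable when $x_1\sim\rho$. Let $\rho_t$ be the corresponding density of $x_t$. Tweedie's formula gives
$$
\mathbb E_\rho[\zeta_t\mid x_t]=(1-t)f_t^\rho(x_t),\qquad
f_t^\rho(x)=\frac1t\Big(\nabla\log\rho_t(x)+\frac{x}{c_t}\Big).
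$$
Under the time change $e^{-\tau}=t/\sqrt{c_t}$,
$$
\mathcal I_\tau=t^2c_t\,\mathbb E_\rho\|f_t^\rho(x_t)\|^2,\qquad
d\tau=-\frac{1-t}{tc_t}\,dt. \tag{18}
$$
So (17) becomes $\mathrm{KL}(\rho\|p_0)=\int_0^1t(1-t)\,\mathbb E_\rho\|f_t^\rho(x_t)\|^2dt$. Conditioning on $x_t$ in (12) and completing the square,
$$
\mathbb E_\rho\,\ell_v
=\mathbb E_\rho\log\rho-\int_0^1t(1-t)\,\mathbb E_\rho\|f_t(x_t)-f_t^\rho(x_t)\|^2dt. \tag{19}
$$
The function $\ell_v$ does not depend on $\rho$, because the law of $(t,x_0)$ given $x_1$ does not.

Put $\Delta=\log q-\ell_v$. Taking $\rho=q$ in (19) gives $\mathbb E_q\Delta=\varepsilon_v^2$, which is the first claim. Next, for large $j$, take
$$
\rho=\frac{q\,e^{-\Delta}\mathbf 1_{\{|\Delta|\le j\}}}{Z_j},\qquad
Z_j=\mathbb E_q\big[e^{-\Delta}\mathbf 1_{\{|\Delta|\le j\}}\big].
$$
Where $\rho>0$, we have $\log\rho=\ell_v-\log Z_j$. Equation (19) therefore gives $\log Z_j\le0$. By monotone convergence, $\mathbb E_qe^{-\Delta}\le1$, and so
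$$
\mathbb E_q\psi(\Delta)=\mathbb E_qe^{-\Delta}-1+\varepsilon_v^2\le\varepsilon_v^2 .
$$
If $f=0$ and $q>0$, then $\ell_v=\log p_0$ and $\mathbb E_qe^{-\Delta}=1$, which gives equality. ∎

*Proof of (14).* By (17), (18) and $c_t\ge1/2$, we have $\mathbb E\|f_t^q(x_t)\|^2\le4\mathcal I$. If $f_t$ is set to zero for $t>1-\sigma$, the resulting field is square-integrable, and
$$
\varepsilon_v^2\le\bar e^{\,2}\log(1/\sigma)+2\sigma^2\mathcal I .
$$
Take $\sigma=\bar e/\sqrt{\bar e^{\,2}+\mathcal I}$. ∎

### A.5 Error of the Self-Normalized Estimator

*Proof of Theorem 4.* Since $\chi\ge1$, the claim is trivial when $n\ge N$. Otherwise, put
$$
\alpha=n/N,\qquad B=2\sqrt{\chi/\alpha},\qquad w=\pi(X)e^{-\ell^*},\qquad\Delta=\ell^*-\hat\ell .
$$
Rescaling all weights leaves $\hat O$ unchanged, so we may take $\hat w=we^\Delta$.

Call a sample *good* if $w\le B$ and $|\Delta|\le1$. By Markov's inequality, a sample is bad with probability at most $\alpha/4+\eta^2\le\alpha/2$. By Chernoff's bound, at most $n$ samples are bad, except with probability $e^{-n/6}$.

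Fix a function $F$ with $|F|\le1$. Let $S_F$ be $N^{-1}\sum_i\hat w_iF(X^{(i)})$ summed over the retained samples, and let $S_F'$ be the same expression summed over the good samples. We bound three errors.

*Trimming.* Every good weight is at most $3B$. When at most $n$ samples are bad, every weight above $3B$ is therefore discarded. The retained set and the good set then differ in at most $2n$ samples, each of weight at most $3B$. Hence
$$
|S_F-S_F'|\le6B\alpha=12\sqrt{\chi\alpha}.
$$

*Bias.* We have $|e^\Delta-1|\le2|\Delta|$ when $|\Delta|\le1$. By (1) and Cauchy–Schwarz,
$$
\begin{aligned}
|\mathbb ES_F'-\mathbb E_\pi F|
&\le2\,\mathbb E\big[w|\Delta|\mathbf 1_{\{|\Delta|\le1\}}\big]+\mathbb E[w\mathbf 1_{\rm bad}]\\
&\le2\sqrt\chi\,\eta+\sqrt{\chi\alpha/2}\le2\sqrt{\chi\alpha}.
\end{aligned}
$$

*Fluctuation.* The independent variables $\hat w_iF(X^{(i)})\mathbf 1_{\rm good}$ have variance at most $9\chi$ and lie within $6B$ of their mean. By Bernstein's inequality, except with probability $2e^{-n/6}$,
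$$
|S_F'-\mathbb ES_F'|\le\sqrt{3\chi\alpha}+\tfrac23B\alpha\le4\sqrt{\chi\alpha}.
$$

With probability at least $1-5e^{-n/6}$, we thus have $|S_F-\mathbb E_\pi F|\le18\sqrt{\chi\alpha}$ for both $F=O$ and $F=1$. Finally, $|\hat O|\le1$ and
$$
\hat O-\mathbb E_\pi O=\hat O\,(1-S_1)+(S_O-\mathbb E_\pi O).\qquad∎
$$

*Proof of Corollary 1.* The chosen $n$ is at most $4N\bar\eta^2+7\log(5/\delta)$, so Theorem 4 gives (15).

For (a), each $X_k$ has a density by (4). Let $E$ be the event that $q_k(X_k)\le M\nu_k(X_k)$ for all $k$. By (16),
$$
\mathbb E\big[\mathbf 1_E\min\{(L_k-L_{T_k})^2(X_k),1\}\big]\le3M\varepsilon_k^2 .
$$
The function $\min\{|\cdot|,1\}$ is subadditive. Apply Minkowski's inequality on $E$, and bound the function by one outside $E$.

For (b), write $\hat\ell-\log q=(\hat\ell-\ell_v)+(\ell_v-\log q)$. Apply the same subadditivity, followed by (13) and (16). ∎

## B Expanded Discussion of Related Works

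**Determinants from Forward Evaluations.** Sohl-Dickstein (2020) expresses $|\det A|^{-1}$ as the mean of a density ratio at $Ax$, and as $\mathbb E\|A\vartheta\|^{-d}$. Theorem 1(a) reduces to the first identity for a linear map and a constant head. The second estimator is the one that emerges in Theorem 2(c). Peng and Gao (2026) use unbiased stepwise determinant estimates for Boltzmann sampling at inference time, and targeted free energy perturbation (Jarzynski, 2002) rests on the same change of variables. CVM turns this averaged identity into a loss for the pointwise log-volume of a nonlinear map. The form of the loss is that of Nguyen et al. (2010), and conditioning on the interpolant's endpoint follows OuYang et al. (2026).

**Non-Injective Maps and Variance Bounds.** Valid weights for many-to-one maps can be built from a backward kernel (Del Moral et al., 2006; Nielsen et al., 2020). Equation (8) corresponds to the kernel that picks a preimage with probability proportional to its inverse absolute Jacobian determinant. CVM learns the resulting weight without finding any preimage. The variable $\Lambda$ is the classical density of a nonlinear Gaussian shift, and comparing two such densities is a standard device in that theory (Üstünel and Zakai, 2000). Wimmer et al. (2014) use averaging over rotations to prove lower bounds for trace estimation.

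**Densities from Denoisers.** The validity of the diffusion lower bound, and its exactness for the optimal denoiser, are known (Song et al., 2021; Kong et al., 2023). Chewi et al. (2025) use this connection to reduce density estimation to score estimation. Aggarwal et al. (2025) fit a surrogate likelihood to a Boltzmann generator's own samples. Theorem 3 is a short consequence of the same variational structure. Its role here is to give a two-sided bound, free of dimension and regularity constants, in the form that Theorem 4 requires.

**Robust Reweighting.** Truncation of importance weights is classical (Ionides, 2008), and clipping is common in work on Boltzmann generators. The proof of Theorem 4 adapts the analysis of trimmed means (Lugosi and Mendelson, 2021) to multiplicative errors in self-normalized weights.
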